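\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{infthm}[thm]{Informal Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{fact}[thm]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cLb}{\overline{\mathcal{L}}}
\newcommand{\priv}{\theta^{\sf priv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Stop}{{\sf stop}}
\newcommand{\res}{{\sf res}}

\title{A Differentially Private Interior Point Method, and Efficient Learning of Halfspaces from Nearly Optimal Samples}
\author{Claude}
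\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time $(\eps,\delta)$-differentially private algorithm for convex risk minimization whose sample complexity is nearly linear in the dimension $p$ and only polylogarithmic in the Lipschitz constant. It applies to every convex generalized linear loss, and more generally to losses whose epigraphs have self-concordant barriers of small parameter. The clipped risk of its output competes with the best convex risk. The algorithm samples from a polylogarithmic number of Gaussian Gibbs distributions. Its whole trajectory is private, and the privacy proof does not use convexity of the losses.

As a consequence, halfspaces with margin $\rho$ can be privately learned to error $\alpha$ in polynomial time from $\frac{p}{\alpha\eps}\polylog\frac{p}{\rho\alpha\delta}$ examples. For $\rho\le p^{-1/2}$ this is optimal up to the polylogarithmic factor. To our knowledge, the best earlier efficient algorithm with polylogarithmic dependence on the margin needed about $p^2$ examples.
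\end{abstract}

\section{Introduction}

\emph{Differentially private empirical risk minimization} (DP-ERM) and \emph{differentially private stochastic convex optimization} (DP-SCO) are well understood for convex Lipschitz losses \cite{BST14,BFTT19}. Ganesh, Thakurta and Upadhyay \cite{GTU} and Gopi, Lee and Liu \cite{GLL22} showed that one primitive attains the optimal rates: sampling from a Gibbs distribution, also known as the exponential mechanism \cite{MT07}. These rates are proportional to the Lipschitz constant $L$ times the diameter of the domain. In basic problems this product is very large. For linear classification, for example, it is the inverse of the margin.

The exponential mechanism can avoid this cost. Let $\cC$ be the closed unit ball of $\R^p$, let $\ell:\cC\times\mathcal X\to[0,L]$ be convex and $L$-Lipschitz in its first argument, where $L\ge1$, and let $D=(d_1,\dots,d_n)$. The \emph{risk} and the \emph{clipped risk} are
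\[
\cL(\theta;D)=\frac1n\sum_{j=1}^n\ell(\theta;d_j),\qquad
\cLb(\theta;D)=\frac1n\sum_{j=1}^n\min\{\ell(\theta;d_j),1\}.
\]
The Gibbs distribution of $\cLb$ on a net of $\cC$ achieves
\begin{equation}\label{eq:goal}
\E\,\cLb(\priv;D)\le\min_{\theta\in\cC}\cL(\theta;D)+\alpha
\end{equation}
from $O(p\log(L/\alpha)/(\alpha\eps))$ records. However, $\cLb$ is not convex, so log-concave samplers do not apply. Known efficient algorithms pay either a polynomial in $L$ or extra powers of $p$. Our main contribution is an efficient algorithm that pays neither. It has the following implications.

\begin{enumerate}
\item For every convex generalized linear loss, including those of logistic regression, support vector machines and quantile regression, \eqref{eq:goal} can be achieved in polynomial time from $(p/\eps)\cdot{\rm poly}(1/\alpha,\log(pL/\delta))$ records. We make no distributional or conditioning assumption on the data.
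\item Halfspaces can be learned privately and efficiently with the sample complexity of the exponential mechanism, up to polylogarithmic factors.
\item As for the Langevin diffusion of \cite{GTU}, the entire trajectory may be published, and privacy does not depend on convexity.
\end{enumerate}

\paragraph{The form of the guarantee} Without clipping on the left of \eqref{eq:goal}, polynomial dependence on $L$ is unavoidable \cite{BST14}. With clipping on the right, the problem would include proper agnostic learning of halfspaces, which is computationally hard \cite{GR09}. Clipping at any level $c\le L$ is covered by applying the result to $\ell/c$, which gives error $\alpha c$.

\subsection{Related Work}

\paragraph{Private convex optimization} Noisy gradient descent \cite{BST14,BFTT19} and regularized Gibbs sampling \cite{GTU,GLL22} reach excess empirical risk $\alpha$ from $\widetilde O(L\sqrt p/(\alpha\eps))$ records. Work on heavy tails, most recently \cite{Low26}, replaces $L$ by a moment of the gradient norm. The dependence on that moment is still polynomial.

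\paragraph{Linear programs and halfspaces} Private linear programming was introduced in \cite{HRRU14}; see \cite{CZ26} for recent work on row-private cone programs. Halfspaces with margin $\rho$ are efficiently learnable from $\widetilde O(1/(\rho^2\alpha\eps))$ examples \cite{NUZ20,BCS20}. Kaplan et al.\ \cite{KMMST25} gave the first efficient algorithm with polylogarithmic dependence on $1/\rho$. It violates about $p^5/\eps$ constraints of a feasible system. Ene et al.\ \cite{ENNV25} improved this to $\widetilde O(p^2\sqrt{\log(1/\rho)}/\eps)$. Algorithms that take exponential time can have a much milder dependence on the precision of the data \cite{BMNS19,KMST20}.

\paragraph{Noise shaped by the data} Gaussian noise with a data-dependent covariance gives private estimators of means \cite{BGSUZ21,BHS23,KDH23} and of least squares solutions \cite{BHH24} from $\widetilde O(p)$ records. Our release step is of this kind, and like \cite{BHH24} we filter by leverage and by residual. The efficient estimators in this line give up on data that has more than a few outliers. Our subproblems can have more than $p$ outliers, so we need a different filter. Outlier removal was used for non-private halfspace learning in \cite{BFKV98}.

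\paragraph{Barriers and privacy accounting} We use self-concordant barriers \cite{NN94,Nes04} as mirror maps, following \cite{AHR08}. We control the Newton error block by block, as in \cite{LSZ19}, and our noise is shaped as in the Dikin walk \cite{KN12}. Charging many runs of the exponential mechanism to one telescoping quantity goes back to private set cover \cite{GLMRT10}. We sum privacy losses through their moments, as in \cite{ACG16}.

\subsection{Our Contributions}

Our bounds depend on the loss through the following parameter. Self-concordance is reviewed in Appendix~\ref{app:prelim}.

\begin{defn}[Barrier parameter]\label{def:nu}
The loss has \emph{barrier parameter} $\nu\ge1$ if, for every record $d$, the set
\[
\cE_d=\{(\theta,\xi):\ \|\theta\|<1,\ \ell(\theta;d)<\xi<4L\}
\]
has a $\nu$-self-concordant barrier $\Psi_d$ whose gradient and Hessian can be evaluated in polynomial time.
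\end{defn}

The usual logarithmic barriers give $\nu=r+2$ for a maximum of $r$ affine functions, $\nu=3$ for a convex quadratic, and $\nu=4$ for $\|B\theta-b\|$.

For a generalized linear loss $f(\ip{x}{\theta})$ we may take $\nu=3$ at an additive cost of $\alpha$. Replace $f$ by the maximum $\hat f$ of the constant $\min f$ and the supporting lines at the points where $f=\min f+k\alpha$, for $1\le k\le\lceil1/\alpha\rceil$. Then $0\le\hat f\le f$ and $\min\{f,1\}\le\hat f+\alpha$. The truncated epigraph of $\hat f$ is a polygon. Its universal barrier is the logarithm of the area of its polar, an explicit rational function, and has parameter $2$ \cite{LY21}. Adding $-\ln(1-\|\theta\|^2)$ gives $\nu=3$.

\begin{infthm}[Corresponds to Theorem~\ref{thm:main}]
There is a polynomial-time $(\eps,\delta)$-DP algorithm that achieves \eqref{eq:goal}, and its population analogue, once
\[
n\ \ge\ \frac{p}{\eps}\cdot\frac{\nu^4}{\alpha^7}\cdot\polylog\frac{p\nu L}{\alpha\delta}.
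\]
\end{infthm}

A logarithmic dependence on $L$ suggests an interior point method. There are two obstacles. Such a method takes about $\sqrt n$ Newton steps, and each costs privacy. Each step also solves a least squares problem that a single record can dominate. We overcome both by deleting a small fraction of the records along the way.

\paragraph{Private trimming (Section~\ref{sec:trim})} We delete records of large leverage or large residual one at a time, choosing each by an exponential mechanism. There are too many deletions for standard composition. However, the choice of record $j$ reveals something about record $i$ only through their cross-leverage, and deleting $j$ raises the leverage of $i$ by at least the square of that cross-leverage. The squared privacy losses of $i$ therefore telescope. Once its leverage is large, $i$ is itself deleted.

\paragraph{Long steps (Section~\ref{sec:ipm})} An interior point method needs step size $h\approx n^{-1/2}$ because a few constraints may move much more than the average one. If we delete those constraints, any small $h$ is safe, at a cost of $O(nh^2)$ deletions per step. The number of steps is proportional to $1/h$, so the deleted fraction is proportional to $h$. Polylogarithmically many steps then suffice. We measure progress by a potential that deletions cannot increase.

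\subsection{Applications of the Algorithmic Framework}

\paragraph{Linear inequalities (Section~\ref{sec:lp})} Given a feasible system of $n\ge(p/\eps)\polylog(p/\rho\delta)$ private inequalities, we satisfy $99\%$ of them in expectation, up to tolerance $\rho$. Earlier efficient algorithms with polylogarithmic dependence on $1/\rho$ give no guarantee below about $p^2/\eps$ inequalities.

\paragraph{Halfspaces (Section~\ref{sec:half})} Boosting makes the dependence on $\alpha$ nearly optimal as well. Table~\ref{tab} compares the result with earlier work.

\begin{infthm}[Corresponds to Theorems~\ref{thm:half} and~\ref{thm:lb}]
Halfspaces with margin $\rho$ are $(\eps,\delta)$-privately learnable to error $\alpha$ in polynomial time from $\frac p{\alpha\eps}\polylog\frac p{\rho\alpha\delta}$ examples. For $\rho\le p^{-1/2}$, every private learner needs $\Omega(p/(\alpha\eps))$ examples.
\end{infthm}

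\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Method & Examples & Polynomial time\\\hline\hline
Exponential mechanism on a net \cite{MT07} & $p/(\alpha\eps)$ & no\\\hline
Large-margin learners \cite{NUZ20,BCS20} & $1/(\rho^2\alpha\eps)$ & yes\\\hline
Kaplan et al.\ \cite{KMMST25} & $p^5/(\alpha\eps)$ & yes\\\hline
Ene et al.\ \cite{ENNV25} & $p^2/(\alpha\eps)$ & yes\\\hline
Theorem~\ref{thm:half} & $p/(\alpha\eps)$ & yes\\\hline
\end{tabular}
\caption{Private learning of halfspaces with margin $\rho$, omitting factors polylogarithmic in $p/(\rho\alpha\delta\eps)$. Our hypothesis is a majority of $O(\log(1/\alpha))$ halfspaces.}\label{tab}
\end{table}

\paragraph{Organization} Section~\ref{sec:trim} presents the sampling primitive, Section~\ref{sec:ipm} the optimization algorithm, and Section~\ref{sec:app} the applications. Section~\ref{sec:disc} discusses limitations and open questions. Running times are in the real arithmetic model with exact uniform and Gaussian sampling.

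\section{Trimmed Gibbs Sampling}\label{sec:trim}

Fix a number of records $m$, a number of rounds $N$, and an integer $\Lambda$ with $10^4m\le2^\Lambda$. Set
\begin{equation}\label{eq:eta}
\kappa=2\Lambda^2,\qquad \eta=\frac1{10^6N\Lambda^6},\qquad
\delta_0=(m+N)\bigl(m(\Lambda+2)+1\bigr)2^{-\Lambda}.
\end{equation}
Each record $j$ in a set $S\subseteq[m]$ holds a matrix $A_j$ with $p$ columns and a vector $b_j$. The pair is \emph{admissible} if $\|b_j\|\le1$ and $\|A_j\|_F^2\le\eta2^\Lambda$. Define the least squares objective, its minimizer and its residuals by
\[
Q_S(u)=\|u\|^2+\sum_{j\in S}\|A_ju-b_j\|^2,\qquad
\bar u(S)=\arg\min_u Q_S(u),\qquad r_j(S)=\|A_j\bar u(S)-b_j\|.
\]
Note that $r_j^2\le Q_S(0)\le m$. For each \emph{level} $k\in\{0,\dots,\Lambda\}$ define the ridge leverages
\[
H_k(S)=2^kI+\sum_{j\in S}A_j^\top A_j,\qquad
\tau_{j,k}(S)=\tr\bigl(A_jH_k(S)^{-1}A_j^\top\bigr).
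\]
The algorithm repeatedly draws one of the \emph{events} $(j,k)$, $(j,\res)$ and $\Stop$, where $j\in S$. Their weights are
\begin{equation}\label{eq:weights}
w_{j,k}=2^{\Lambda(k+1)}\min\Bigl\{1,\frac{\tau_{j,k}}\eta\Bigr\}^{\kappa},\qquad
w_{j,\res}=\Bigl(\frac{r_j}{\sqrt m}\Bigr)^{\Lambda},\qquad
w_{\Stop}=\Bigl(\frac1{100\sqrt m}\Bigr)^{\Lambda}.
\end{equation}
Since $w_\Stop\ge2^{-\Lambda^2/2}$ and $\Lambda\ge14$, we have
\begin{equation}\label{eq:lowlev}
\tau_{j,k}<\eta/2\quad\Longrightarrow\quad w_{j,k}\le2^{\Lambda(\Lambda+1)-\kappa}\le2^{-\Lambda}w_\Stop.
\end{equation}

\begin{algorithm}[ht]
\caption{Trimmed Gibbs sampler}\label{alg:trim}
\begin{algorithmic}[1]
\Require A set $S$ and admissible pairs $(A_j,b_j)_{j\in S}$.
\Repeat
\State Draw an event with probability proportional to its weight \eqref{eq:weights} at the current $S$.
\State If the event is $(j,k)$ or $(j,\res)$, delete $j$ from $S$.
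\Until{the event is $\Stop$}
\State Publish $u$ with density proportional to $e^{-Q_S(u)/2}$, that is, $u\sim\mathcal N(\bar u(S),H_0(S)^{-1})$. Keep $S$ hidden.
\end{algorithmic}
\end{algorithm}

The levels handle the following difficulty. Deleting some records can leave another with leverage close to $1$, and such a record strongly affects the weights of the others. But a record with large leverage at level $k$ still has substantial leverage at level $k+1$. Its own weight there overwhelms all the weights that it distorts.

\subsection{Privacy Guarantees and Running Time}

\begin{defn}[Trimmed Gibbs protocol]\label{def:protocol}
Start with $S=[m]$. In each round $t=0,\dots,N-1$, every record $j\in S$ either leaves $S$ or supplies an admissible pair. Its action is a fixed function of $d_j$ and $u_0,\dots,u_{t-1}$. Algorithm~\ref{alg:trim} then shrinks $S$ and publishes $u_t$. Records never return to $S$.
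\end{defn}

\begin{thm}\label{thm:privacy}
In every trimmed Gibbs protocol, the sequence $(u_0,\dots,u_{N-1})$ is $(1,7\delta_0)$-DP.
\end{thm}

A protocol draws at most $m+N$ events, and each draw takes polynomially many arithmetic operations.

To prove the theorem, fix a round and a record $i\notin S$. We compare one draw at $S$ with one draw at $S'=S\cup\{i\}$. Primes denote quantities at $S'$. Let $W$ be the total weight at $S'$ of the events that delete $i$, and put
\[
\mu_k=\tr\bigl(A_iH_k(S)^{-1}A_i^\top\bigr),\qquad
c_{j,k}=\bigl\|A_iH_k(S)^{-1}A_j^\top\bigr\|_F .
\]
Since $A_j^\top A_j\preceq H_k(S)$ for $j\in S$,
\begin{equation}\label{eq:cs}
c_{j,k}^2\le\mu_k\,\|H_k(S)^{-1/2}A_j^\top\|_{\rm op}^2\le\mu_k\min\{1,\tau_{j,k}\}.
\end{equation}
Call level $k$ \emph{calm} if $\mu_k\le4\eta$. At a calm level $c_{j,k}\le2\sqrt\eta$. Call an event available at $S$ \emph{negligible} if its weights at $S$ and $S'$ are both at most $2^{-\Lambda}\max\{W,w_\Stop\}$.

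\begin{lem}[One draw]\label{lem:draw}
\begin{enumerate}
\item[(i)] If an event that deletes $j\in S$ is not negligible, then its weights satisfy $|\ln(w'/w)|\le6\kappa c_{j,k}$ for some calm level $k$.
\item[(ii)] If $\Stop$ is not negligible, then $\mu_0\le4\eta$ and $\|A_i\bar u(S)-b_i\|\le1$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Levels that are not calm.} Admissibility gives $\mu_\Lambda\le\eta$, so such a level has $k<\Lambda$. As $H_{k+1}\preceq2H_k$, we get $\mu_{k+1}>2\eta$. If $x_l$ are the eigenvalues of $A_iH_{k+1}(S)^{-1}A_i^\top$, the Woodbury identity gives
\[
\tau'_{i,k+1}=\sum_l\frac{x_l}{1+x_l}\ge\frac{\mu_{k+1}}{1+\mu_{k+1}}\ge\eta.
\]
Hence $W\ge2^{\Lambda(k+2)}$, and every event $(j,k)$ is negligible. If $k=0$, the events $(j,\res)$ and $\Stop$ are also negligible, since their weights are at most $1$.

\emph{Leverage events at a calm level $k$.} The Woodbury identity gives $\tau_{j,k}-c_{j,k}^2\le\tau'_{j,k}\le\tau_{j,k}$. If $\tau_{j,k}<\eta/2$, the event is negligible by \eqref{eq:lowlev}. Otherwise \eqref{eq:cs} gives $c_{j,k}^2/\tau_{j,k}\le4\eta\le1/2$ and $c_{j,k}/\tau_{j,k}\le\sqrt8$. Thus
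\[
|\ln(w'/w)|\le2\kappa c_{j,k}^2/\tau_{j,k}\le6\kappa c_{j,k}.
\]

\emph{Residual events when level $0$ is calm.} Subtracting the two normal equations gives
\begin{equation}\label{eq:loo}
\bar u(S)-\bar u(S')=H_0(S)^{-1}A_i^\top\bigl(A_i\bar u(S')-b_i\bigr).
\end{equation}
So $|r_j-r_j'|\le c_{j,0}r_i'$, where $c_{j,0}\le1/8$. If $r'_j\le r'_i/4$, then both $r_j$ and $r_j'$ are at most $r_i'/2$, and the event is negligible. Otherwise $|r_j/r_j'-1|\le4c_{j,0}\le1/2$, and $|\ln(w'/w)|\le8\Lambda c_{j,0}\le6\kappa c_{j,0}$.

\emph{Stopping.} If $\Stop$ is not negligible, then level $0$ is calm. Also $r_i'\le1/50$, since otherwise $w'_{i,\res}\ge2^\Lambda w_\Stop$. By \eqref{eq:loo}, $\|A_i\bar u(S)-b_i\|\le(1+\mu_0)r_i'\le1$.
\end{proof}

\begin{lem}[Telescoping]\label{lem:tele}
Fix a round, a level $k$, and any sequence of deletions from $S$. The sum of $c_{j,k}^2$ over the deletions $j$ made while level $k$ is calm is at most $8\eta$.
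\end{lem}

\begin{proof}
Write $H=H_k(S)$. Since $(I-X)^{-1}\succeq I+X$ for $0\preceq X\prec I$,
\[
(H-A_j^\top A_j)^{-1}\succeq H^{-1}+H^{-1}A_j^\top A_jH^{-1}.
\]
So deleting $j$ increases $\mu_k$ by at least $c_{j,k}^2$. In particular, a level that stops being calm does not become calm again in that round. The deletions that leave the level calm contribute at most $4\eta$. At most one further deletion is counted, and it contributes at most $4\eta$ by \eqref{eq:cs}.
\end{proof}

We also use two elementary moment bounds, proved in Appendix~\ref{app:moments}.

\begin{lem}\label{lem:moments}
Let $q\ge1$.
\begin{enumerate}
\item[(i)] Let $P$ and $P'$ be proportional to weights $w_e$ and $w_e\exp(-\phi_e)$ on a finite set, where $q|\phi_e|\le1/4$ for all $e$. Then $\E_{e\sim P}\bigl[(P(e)/P'(e))^q\exp(-3q^2\phi_e^2)\bigr]\le1$.
\item[(ii)] Suppose $\mu_0\le4\eta$, $\|A_i\bar u(S)-b_i\|\le1$ and $8(1+q)\eta\le1$. Let $P$ and $P'$ be the densities proportional to $e^{-Q_S/2}$ and $e^{-Q_{S'}/2}$, in either order. Then $\E_P(P/P')^q\le\exp(40q^2\eta)$.
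\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Fix $i$. A \emph{transcript} lists all drawn events and all published vectors. Given the data, a prefix of the transcript determines the current set and the current pairs. We compare three laws on transcripts.

Let $P_1$ be the law of the protocol. Let $P_0$ be the law of the protocol run without record $i$, but with $i$ carried along as a ghost. The ghost computes its pairs from the published vectors, and leaves when its rule says so. While it is present, its deletion events are offered with their weights at $S\cup\{i\}$. All other weights, and the Gaussian, are computed at $S$. Drawing a ghost event only removes the ghost. Whether or not this happens, the next real event is drawn in proportion to the weights at $S$. So the law of $(u_t)$ under $P_0$ does not depend on $d_i$. Once $i$ has gone, $P_0$ and $P_1$ have the same transitions.

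Obtain $\widetilde P_1$ from $P_1$ by two changes while $i$ is present. Negligible events get their weights from $P_0$. After a negligible $\Stop$, the Gaussian of $P_0$ is used. Each draw offers at most $m(\Lambda+2)+1$ events, of total weight at least $\max\{W,w_\Stop\}$. Normalizing two weight vectors $w,\tilde w$ gives laws at total variation distance at most $\|w-\tilde w\|_1/\|w\|_1$. Coupling the at most $m+N$ draws therefore gives ${\rm TV}(P_1,\widetilde P_1)\le\delta_0$.

Now let $(P,P')$ be $(\widetilde P_1,P_0)$ or $(P_0,\widetilde P_1)$. For each drawn event, let $\phi$ be the logarithm of the ratio of its two weights. It is zero for negligible events, for $\Stop$, for the events of $i$, and after $i$ has gone. By Lemmas~\ref{lem:draw} and~\ref{lem:tele}, on every transcript
\[
|\phi|\le12\kappa\sqrt\eta,\qquad \sum\phi^2\le36\kappa^2\cdot8\eta\cdot(\Lambda+1)N .
\]
Take $q=4\Lambda$. By \eqref{eq:eta}, $q|\phi|\le1/4$ and $8(1+q)\eta\le1$. Apply Lemma~\ref{lem:moments} conditionally at each step of the transcript. Lemma~\ref{lem:draw}(ii) supplies the hypotheses of part (ii) whenever the two Gaussians differ. For the total privacy loss $X=\ln(dP/dP')$ we obtain
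\[
\E_Pe^{qX}\le\exp\Bigl(q^2N\eta\bigl(864\kappa^2(\Lambda+1)+40\bigr)\Bigr)\le\exp\bigl(5000\,q^2N\eta\Lambda^5\bigr)\le e^{\Lambda}.
\]
Hence $P(X>1/2)\le e^{-\Lambda}\le\delta_0$, and $P(E)\le e^{1/2}P'(E)+\delta_0$ for every set $E$ of transcripts.

Two data sets that differ only in record $i$ give the same law of $(u_t)$ under $P_0$. Chaining the bounds through that law gives a factor $e$ and an additive term $(2+e^{1/2}+e)\delta_0\le7\delta_0$.
\end{proof}

\subsection{Trimming Guarantees}

Call $(j,k)$ \emph{faulty} if $\tau_{j,k}<\eta/2$, and call $(j,\res)$ faulty if $r_j<1/200$. Call $\Stop$ faulty if some $j\in S$ has $\tau_{j,0}>\eta$ or $r_j>1/50$.

\begin{lem}\label{lem:trim}
A protocol draws a faulty event with probability at most $\delta_0$. A call to Algorithm~\ref{alg:trim} on a set $S$ that draws no faulty event deletes at most
\[
4\cdot10^4\sum_{j\in S}\|b_j\|^2+\frac{4p\Lambda}{\eta}
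\]
records.
\end{lem}

\begin{proof}
By \eqref{eq:weights} and \eqref{eq:lowlev}, a faulty deletion has weight at most $2^{-\Lambda}w_\Stop$. If $\Stop$ is faulty, some non-faulty deletion has weight at least $2^\Lambda w_\Stop$. A union bound gives the first claim.

No deletion increases $\min Q_S$, which starts in $[0,\sum_j\|b_j\|^2]$. A non-faulty residual deletion lowers it by at least $r_j^2\ge1/(4\cdot10^4)$.

Similarly, no deletion increases $\ln\det H_0(S)$, which lies in $[0,p\ln(1+m2^\Lambda)]\subseteq[0,2p\Lambda]$. Since $\ln\det(I-X)\le-\tr X$, a non-faulty event $(j,k)$ lowers it by at least $\tau_{j,0}\ge\tau_{j,k}\ge\eta/2$.
\end{proof}

\section{A Private Interior Point Method}\label{sec:ipm}

Let $\alpha,\delta\in(0,1/2]$. For a large absolute constant $C$, set
\begin{equation}\label{eq:params}
\Lambda=\Bigl\lceil C\ln\frac{p\nu L}{\alpha\delta}\Bigr\rceil,\quad
h=\frac{\alpha^2}{10^6\nu\Lambda},\quad
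N=\Bigl\lceil\frac{\nu\Lambda}{\alpha h}\Bigr\rceil,\quad
m=\Bigl\lceil\frac{4Np\Lambda}{\eta\alpha}\Bigr\rceil,\quad
\gamma=\frac{\alpha}{2L},
\end{equation}
with $\eta$ as in \eqref{eq:eta}. Then $N=O(\nu^2\Lambda^2/\alpha^3)$, $m=O(p\nu^4\Lambda^{11}/\alpha^7)$, and $mh^2\ge pN^2h^2\ge p$. The quantities $N$, $m$, $1/\eta$ and $1/\gamma$ are bounded by a fixed polynomial in $p\nu L\Lambda/\alpha$. So for $C$ large enough,
\begin{equation}\label{eq:large}
10^4m\le2^\Lambda,\quad 7\delta_0\le\min\{\alpha,\delta\},\quad
\Lambda\ge3+\ln\frac1\gamma,\quad
\eta2^\Lambda\ge p\Bigl(\frac{3\nu(1+2hN)}{\gamma}\Bigr)^2.
\end{equation}

Write $\cE_j$ and $\Psi_j$ for the set and barrier of record $d_j$. The record keeps a point $z_j=(\theta,\xi_j)\in\cE_j$, in which $\theta$ is the common public iterate. It also keeps a dual vector $s_j\in\R^{p+1}$. Let $\mathbf e$ be the last standard basis vector of $\R^{p+1}$, and define
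\begin{equation}\label{eq:local}
G_j=\nabla^2\Psi_j(z_j),\qquad e_j=\nabla\Psi_j(z_j)-s_j,\qquad
g_j=\frac{\mathbf e}{\max\{1,\xi_j\}},\qquad f_j=e_j+hg_j .
\end{equation}
Here $g_j$ is a clipped gradient of $\xi_j$, and $e_j$ is the error left by the previous Newton step. We use the local norms $\|v\|_j^2=v^\top G_jv$ and $\|v\|_{j*}^2=v^\top G_j^{-1}v$.

For a step $u$ in $\theta$, let $\Delta_j(u)=(u,\omega)$, where $\omega\in\R$ minimizes $\|(u,\omega)+G_j^{-1}f_j\|_j$. The minimum has the form
\begin{equation}\label{eq:model}
\|\Delta_j(u)+G_j^{-1}f_j\|_j=\|A_ju-b_j\|.
\end{equation}
Explicitly, write $G_j=R_j^\top R_j$, and let $\Pi_j$ project orthogonally onto $(R_j\mathbf e)^\perp$. Then $A_ju=\Pi_jR_j(u,0)$ and $b_j=-\Pi_jR_j^{-\top}f_j$. In particular, $\|b_j\|\le\|f_j\|_{j*}$ and $\|A_j\|_F^2\le p\|G_j\|_{\rm op}$. The map $\Delta_j$ is affine, and $\|\Delta_j(u)-\Delta_j(u')\|_j=\|A_j(u-u')\|$.

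\begin{algorithm}[ht]
\caption{Trimmed interior point method}\label{alg:ipm}
\begin{algorithmic}[1]
\Require Records $d_1,\dots,d_m$ and the parameters \eqref{eq:params}.
\State $S\gets[m]$, $\theta_0\gets0$. For all $j$, $z_j\gets z^0:=(0,2L)$ and $s_j\gets\nabla\Psi_j(z^0)$.
\For{$t=0,\dots,N-1$}
\State Each $j\in S$ computes $(A_j,b_j)$ from \eqref{eq:model}, and leaves $S$ if the pair is not admissible.\label{line:size}
\State Run Algorithm~\ref{alg:trim}, which shrinks $S$ and publishes $u_t$. Set $\theta_{t+1}\gets\theta_t+u_t$.
\State Each $j\in S$ computes $\Delta_j=\Delta_j(u_t)$, and leaves $S$ if $\|\Delta_j\|_j>1/20$.\label{line:step}
\State Each $j\in S$ sets $s_j\gets\nabla\Psi_j(z_j)+G_j\Delta_j$, and then $z_j\gets z_j+\Delta_j$.
\EndFor
\State \Return the projection $\hat\theta_t$ of $\theta_t$ onto $\cC$, for $t$ uniform in $\{0,\dots,N-1\}$.
\end{algorithmic}
\end{algorithm}

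Each update of $\theta$ is a Newton drift plus Gaussian noise of covariance $H_0^{-1}$. It can be viewed as a Langevin step in a metric that is determined by the data and is never published. By line~\ref{line:step} and Fact~\ref{fact:sc}(a), $z_j\in\cE_j$ for as long as $j\in S$.

\subsection{Excess Empirical Risk Guarantees}

\begin{thm}\label{thm:core}
On a data set $D$ of $m$ records, Algorithm~\ref{alg:ipm} is $(1,\delta)$-DP, even if all iterates are published. Its output satisfies $\E\,\cLb(\priv;D)\le\min_{\theta\in\cC}\cL(\theta;D)+4\alpha$.
\end{thm}

The state of record $j$ depends only on $d_j$ and the published steps. So Algorithm~\ref{alg:ipm} is a trimmed Gibbs protocol, and privacy follows from Theorem~\ref{thm:privacy} and \eqref{eq:large}. This argument uses no property of the losses or barriers.

For utility, write $u_t=\bar u(S)+\zeta$. We analyze an \emph{ideal run} with two changes. Faulty events get weight zero, and $\zeta$ is replaced by $0$ if $\|A_j\zeta\|>1/50$ for some $j\in S$.

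A centered Gaussian vector $Y$ with $\E\|Y\|^2\le\eta$ has $\E e^{\|Y\|^2/(4\eta)}\le\sqrt2$, by Jensen's inequality over the eigenvalues of its covariance. After a non-faulty $\Stop$, $\E\|A_j\zeta\|^2=\tau_{j,0}\le\eta$. So the second change ever takes effect with probability at most $\sqrt2Nm\,e^{-1/(10^4\eta)}\le\delta_0$. By Lemma~\ref{lem:trim}, the real and ideal runs are within $2\delta_0$ in total variation. In the ideal run, conditionally on the past and on the trimmed set, $\zeta$ is symmetric and $\E\,\zeta^\top H_0\zeta\le p$. The next three lemmas concern the ideal run.

\begin{lem}[Step sizes]\label{lem:steps}
No record leaves in line~\ref{line:step}. Always $\|e_j\|_{j*}\le1/360$ and $\|f_j\|_{j*}\le1/200$. Let $F_t=\sum_{j\in S}\|f_j\|_{j*}^2$ at the start of round $t$, and let $U_t=\|u_t\|^2+\sum_{j\in S}\|\Delta_j\|_j^2$ after trimming. Then $\E F_t\le3mh^2$ and $\E U_t\le4mh^2$.
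\end{lem}

\begin{proof}
The unit ellipsoid of $\|\cdot\|_j$ around $z_j$ lies in $\cE_j\subseteq\{\xi>0\}$. So $\|\mathbf e\|_{j*}\le\xi_j$ and $\|g_j\|_{j*}\le1$.

Initially $e_j=0$. After a step of local length $r\le1/20$, Fact~\ref{fact:sc}(a) bounds the new error by $r^2/(1-r)^2\le r/18\le1/360$. Hence $\|f_j\|_{j*}\le1/360+h\le1/200$. By \eqref{eq:model},
\[
\|\Delta_j\|_j\le\|f_j\|_{j*}+r_j(S)+\|A_j\zeta\|\le\tfrac1{200}+\tfrac1{50}+\tfrac1{50}<\tfrac1{20}.
\]

Give tuples $(u,(v_j)_{j\in S})$ the squared norm $\|u\|^2+\sum_j\|v_j\|_j^2$. Consider the linear subspace on which every $v_j$ has $\theta$-component $u$. The tuple $(\bar u,(\Delta_j(\bar u))_j)$ is the orthogonal projection of $(0,(-G_j^{-1}f_j)_j)$ onto this subspace, so its squared norm is at most $F_t$. The noise adds a centered tuple of squared norm $\zeta^\top H_0\zeta$. Therefore $\E U_t\le\E F_t+p\le\E F_t+mh^2$.

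Also $F_0\le mh^2$ and $F_{t+1}\le2mh^2+2U_t/18^2$. Both claimed bounds follow by induction.
\end{proof}

Let $\theta^*$ minimize $\cL(\cdot;D)$ over $\cC$, with value $\cL^*$. Define the comparators
\[
z_j^*=(\theta^\circ,\xi_j^*):=(1-\gamma)\bigl(\theta^*,\ell(\theta^*;d_j)\bigr)+\gamma z^0.
\]
Then $0<\xi_j^*\le\ell(\theta^*;d_j)+\alpha$. The set $\cE_j$ contains the open Euclidean unit ball around $z^0$, so it contains the open ball of radius $\gamma$ around $z_j^*$. Our potential is
\[
Z=\tfrac12\|\theta^\circ-\theta\|^2+\sum_{j\in S}Z_j,\qquad
Z_j=1+\Psi_j(z_j^*)-\Psi_j(z_j)-\ip{s_j}{z_j^*-z_j}.
\]

\begin{lem}[The potential]\label{lem:pot}
Initially $Z\le m\nu\Lambda$. Always $Z_j\ge0$. A record that leaves in line~\ref{line:size} has $Z_j\ge hN$.
\end{lem}

\begin{proof}
Fact~\ref{fact:sc}(d) gives $\Psi_j(z_j^*)-\Psi_j(z^0)\le\nu\ln(1/\gamma)$. The reflected point $2z^0-z_j^*=(-\theta^\circ,4L-\xi_j^*)$ lies in $\cE_j$. So $-\ip{\nabla\Psi_j(z^0)}{z_j^*-z^0}\le\nu$ by Fact~\ref{fact:sc}(c). The first claim follows from \eqref{eq:large}.

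Let $r=\|z_j^*-z_j\|_j$. Since $s_j=\nabla\Psi_j(z_j)-e_j$, Fact~\ref{fact:sc}(b) and Lemma~\ref{lem:steps} give
\[
Z_j\ge1+r-\ln(1+r)-r/360\ge r/2\ge0.
\]

For every $r'>r$, the point $z_j-(z_j^*-z_j)/r'$ lies in $\cE_j$. The point $z_j$ is a convex combination of it and $z_j^*$, with weight $1/(1+r')$ on $z_j^*$. So $\cE_j$ contains the open ball of radius $\gamma/(1+r)$ around $z_j$. If $z_j\pm v\in\cE_j$, Fact~\ref{fact:sc}(c) applies to one of the two signs and gives $\|v\|_j\le3\nu$. Consequently
\[
\|A_j\|_F^2\le p\|G_j\|_{\rm op}\le p\bigl(3\nu(1+r)/\gamma\bigr)^2.
\]
Since $\|b_j\|\le1$, a record leaves in line~\ref{line:size} only if $\|A_j\|_F^2>\eta2^\Lambda$. By \eqref{eq:large} this forces $r>2hN$, and so $Z_j\ge hN$.
\end{proof}

\begin{lem}[One step]\label{lem:progress}
Let $S$ be the trimmed set in round $t$. The updates of $\theta$, $s_j$ and $z_j$ increase $Z$ by at most
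\[
h\sum_{j\in S}\bigl(\xi_j^*-\min\{\xi_j,1\}\bigr)+U_t-\ip{H_0\zeta}{\theta^\circ-\theta_t}.
\]
\end{lem}

\begin{proof}
Let $v_j=f_j+G_j\Delta_j$. By the choice of $\omega$, the last coordinate of $v_j$ is zero. Differentiating the square of \eqref{eq:model} shows that its first $p$ coordinates are $A_j^\top(A_ju_t-b_j)$. The new dual vector satisfies $s_j^+-s_j=e_j+G_j\Delta_j=v_j-hg_j$. Hence
\[
Z_j^+-Z_j=\bigl[\Psi_j(z_j)-\Psi_j(z_j+\Delta_j)+\ip{s_j^+}{\Delta_j}\bigr]-\ip{v_j}{z_j^*-z_j}+h\ip{g_j}{z_j^*-z_j}.
\]
Since $s_j^+=\nabla\Psi_j(z_j)+G_j\Delta_j$, convexity bounds the bracket by $\|\Delta_j\|_j^2$. Also
\[
\ip{g_j}{z_j^*-z_j}=\frac{\xi_j^*-\xi_j}{\max\{1,\xi_j\}}\le\xi_j^*-\min\{\xi_j,1\}.
\]
The first term of $Z$ changes by $\frac12\|u_t\|^2-\ip{u_t}{\theta^\circ-\theta_t}$. Add these bounds and use
\[
u_t+\sum_{j\in S}A_j^\top(A_ju_t-b_j)=H_0(u_t-\bar u)=H_0\zeta.\qedhere
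\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
It remains to bound the risk. In the ideal run, let $K_1$ be the total number of records that leave in line~\ref{line:size}, and let $K_2$ be the total number deleted by Algorithm~\ref{alg:trim}. By Lemmas~\ref{lem:trim} and~\ref{lem:steps} and by \eqref{eq:params},
\[
\frac{\E K_2}{m}\le1.2\cdot10^5\,Nh^2+\frac{4Np\Lambda}{\eta m}\le0.24\alpha+\alpha.
\]

Every $j$ in the trimmed set $S$ of round $t$ has $z_j\in\cE_j$. So if $S$ is nonempty, then $\hat\theta_t=\theta_t$ and $\xi_j>\ell(\theta_t;d_j)$ for $j\in S$. In all cases,
\[
\sum_{j\in S}\bigl(\xi_j^*-\min\{\xi_j,1\}\bigr)\le m(\cL^*+\alpha)-m\cLb(\hat\theta_t;D)+K_1+K_2 .
\]
By Lemma~\ref{lem:pot}, removing a record never increases $Z$, and each of the $K_1$ departures decreases it by at least $hN$. The term with $\zeta$ in Lemma~\ref{lem:progress} has conditional mean zero. Summing over the rounds and using $Z\ge0$ at the end,
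\[
0\le m\nu\Lambda-hN\,\E K_1+h\sum_{t<N}\E\bigl[m(\cL^*+\alpha)-m\cLb(\hat\theta_t;D)+K_1+K_2\bigr]+4Nmh^2.
\]
The terms with $K_1$ cancel. Dividing by $mhN$ gives
\[
\frac1N\sum_{t<N}\E\,\cLb(\hat\theta_t;D)\le\cL^*+\alpha+\frac{\nu\Lambda}{hN}+\frac{\E K_2}m+4h\le\cL^*+3.25\alpha .
\]
Since $\cLb\in[0,1]$, returning to the real run adds at most $2\delta_0\le2\alpha/7$.
\end{proof}

\subsection{Excess Population Risk Guarantees}

For a distribution $\cD$ on records, define $\cL(\theta;\cD)$ and $\cLb(\theta;\cD)$ by replacing averages with expectations. Subsampling gives the population bound, and it also gives linear dependence on $1/\eps$.

\begin{thm}\label{thm:main}
Let $\eps\in(0,1]$ and $\alpha,\delta\in(0,1/2]$. Suppose each $\ell(\cdot;d):\cC\to[0,L]$ is convex and $L$-Lipschitz, with barrier parameter $\nu$. For an absolute constant $C'$, suppose
\[
n\ge C'\,\frac{p\,\nu^4}{\eps\,\alpha^7}\ln^{11}\frac{p\nu L}{\alpha\delta}.
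\]
Then there is a polynomial-time $(\eps,\delta)$-DP algorithm such that:
\begin{enumerate}
\item[(i)] for every data set $D$ of size $n$, $\ \E\,\cLb(\priv;D)\le\min_{\theta\in\cC}\cL(\theta;D)+\alpha$;
\item[(ii)] for every $\cD$ and $D\sim\cD^n$, $\ \E\,\cLb(\priv;\cD)\le\min_{\theta\in\cC}\cL(\theta;\cD)+\alpha$.
\end{enumerate}
\end{thm}

\begin{proof}
We prove both bounds with error $7\alpha$ for $n\ge2m/\eps$, and then rescale $\alpha$. Run Algorithm~\ref{alg:ipm} on a subset $D'$ of $m$ records, chosen uniformly without replacement. Privacy follows from Theorem~\ref{thm:core} and Fact~\ref{fact:sub}.

The clipped losses are $L$-Lipschitz with values in $[0,1]$. The ball has an $(\alpha/L)$-net of size at most $(3L/\alpha)^p$. Hoeffding's bound on the moment generating function holds for sampling without replacement \cite{Hoe63}, so
\[
\E\sup_{\theta\in\cC}\bigl(\cLb(\theta;D)-\cLb(\theta;D')\bigr)\le2\alpha+\sqrt{\frac{p\ln(3L/\alpha)}{2m}}\le3\alpha .
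\]
Also $\E\min_\theta\cL(\theta;D')\le\min_\theta\cL(\theta;D)$. With Theorem~\ref{thm:core} this gives (i). For (ii) we have $D'\sim\cD^m$, and both inequalities hold with $\cD$ in place of $D$.
\end{proof}

\section{Near-Optimal Bounds for Linear Inequalities and Halfspaces}\label{sec:app}

\subsection{Linear Inequalities}\label{sec:lp}

\begin{cor}
Let each record be an inequality $\ip{a_j}{\theta}\le\beta_j$ with $\|a_j\|\le1$ and $|\beta_j|\le1$. Let $\rho\in(0,1]$, and let $n\ge C''\frac p{\eps\alpha^7}\ln^{11}\frac p{\rho\alpha\delta}$ for an absolute constant $C''$. There is a polynomial-time algorithm that is $(\eps,\delta)$-DP on all inputs and has the following property. If the system has a solution in $\cC$, the expected number of $j$ with $\ip{a_j}{\priv}\ge\beta_j+\rho$ is at most $\alpha n$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main}(i) to $\ell=\max\{0,(\ip{a}{\theta}-\beta)/\rho\}$, with $L=2/\rho$ and $\nu=4$. The optimal risk is zero, and each counted inequality has clipped loss $1$.
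\end{proof}

\subsection{Learning Halfspaces}\label{sec:half}

A distribution on examples $(x,y)\in\cC\times\{\pm1\}$ has \emph{margin} $\rho\in(0,1]$ if some $\theta^*\in\cC$ satisfies $y\ip{\theta^*}{x}\ge\rho$ almost surely.

\begin{thm}\label{thm:half}
Let $\eps\in(0,1]$ and $\alpha,\delta\in(0,1/2]$. There is a polynomial-time learner that is $(\eps,\delta)$-DP on all inputs, uses
\[
O\Bigl(\frac{p}{\alpha\eps}\,\ln^{11}\frac{p}{\rho\delta}\,\ln^2\frac1\alpha\Bigr)
\]
examples, and has expected error at most $\alpha$ on every distribution with margin $\rho$. It outputs a majority of $O(\log(1/\alpha))$ halfspaces.
\end{thm}

\begin{proof}
Say that $\theta$ \emph{errs} on $(x,y)$ if $y\ip\theta x\le0$. Apply Theorem~\ref{thm:main}(ii) to $\ell=\max\{0,1-y\ip\theta x/\rho\}$, with $L=2/\rho$ and $\nu=4$. This gives an $(\eps,\delta)$-DP base learner with expected error at most $1/6$ on every distribution with margin $\rho$. It uses $n_0=O(\frac p\eps\ln^{11}\frac p{\rho\delta})$ examples, where $n_0\ge2$, and it does not depend on their order. We boost it by filtering, in the manner of Freund \cite{Fre95}.

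Let $T$ be the least odd integer with $(3/4)^T\le\alpha/2$. Let $k_t(x,y)$ count how many of the first $t$ hypotheses err on $(x,y)$. Set
\[
\varphi_t=4^{k_t-T/2}(3/2)^{T-t},\qquad \pi_t=\varphi_t\cdot\mathbf 1\{\varphi_t<1\}.
\]
In round $t=0,\dots,T-1$, take a fresh block of $M=\lceil8Tn_0/\alpha\rceil$ examples, and accept each independently with probability $\pi_t(x,y)$. Run the base learner on the first $n_0$ accepted examples, padding with a fixed example if there are fewer. Output the majority of the $T$ hypotheses.

\emph{Privacy.} A changed example lies in one block. Fix the earlier hypotheses and the uniform variables used for acceptance. The multiset given to the base learner in that round then changes by at most one replacement. Later rounds are post-processing.

\emph{Accuracy.} Let $\Phi_t=\E_{(x,y)}\min\{\varphi_t,1\}$. Then $\Phi_0\le\alpha/2$, and $\Phi_T$ bounds the error of the majority. Let $a=\E_{(x,y)}\pi_t$, and let ${\rm err}$ be the error of the new hypothesis on the distribution reweighted by $\pi_t$. The ratio $\varphi_{t+1}/\varphi_t$ is $8/3$ on an error and $2/3$ otherwise, so
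\[
\Phi_{t+1}-\Phi_t\le a\,(2\,{\rm err}-1/3)\le5a/3.
\]
If $a<\alpha/(4T)$, this is at most $\alpha/(2T)$. Otherwise $Ma\ge2n_0$, and fewer than $n_0$ examples are accepted with probability at most $e^{-Ma/8}$. Given that enough are accepted, they are independent draws from the reweighted distribution, which has margin $\rho$. The expected increment is then at most zero. So the overall expected increment is at most $\frac53ae^{-Ma/8}\le5/M\le\alpha/(2T)$. Summing over $t$ gives $\E\Phi_T\le\alpha$.
\end{proof}

\section{Discussion and Future Directions}\label{sec:disc}

For generalized linear losses, a short sequence of Gaussian Gibbs distributions efficiently recovers the nearly linear dependence on $p$ and the polylogarithmic dependence on $L$ of the non-convex exponential mechanism. Three limitations remain.

First, Theorem~\ref{thm:main} has a factor $\alpha^{-7}$ where the exponential mechanism has $\alpha^{-1}$. We remove this loss only for classification, and only by a majority vote. For a single point that violates few inequalities, \cite{ENNV25} is stronger when $\alpha$ is below about $p^{-1/6}$. We do not know whether $\widetilde O(p/\eps)$ violations can be achieved efficiently for every $n$.

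Second, our logarithmic factor has a large exponent. The bounds improve on \cite{ENNV25} for inverse polynomial and inverse quasi-polynomial margins, but not for margins as small as $2^{-p}$.

Third, a general convex loss can have barrier parameter of order $p$. It would be interesting to achieve \eqref{eq:goal} efficiently from $\widetilde O(p)$ records for all convex losses. One route would be an analogue of Lemma~\ref{lem:tele} for Gibbs distributions that are not Gaussian.

\appendix

\section{Notation and Preliminaries}\label{app:prelim}

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms.

\paragraph{Differential privacy} An algorithm $\mathcal M$ is $(\eps,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\eps\Pr[\mathcal M(D')\in E]+\delta$ for all measurable $E$ and all $D,D'$ that differ by the replacement of one record.

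\begin{fact}[Subsampling \cite{BBG18}]\label{fact:sub}
Running a $(1,\delta)$-DP algorithm on $m$ of $n$ records, chosen uniformly without replacement, is $\bigl(\ln(1+\frac mn(e-1)),\frac mn\delta\bigr)$-DP.
\end{fact}

\paragraph{Self-concordant barriers} Let $\cE$ be a bounded open convex set. For a convex $C^3$ function $\Psi$ on $\cE$, write $\|v\|_z^2=v^\top\nabla^2\Psi(z)v$. The function is a \emph{$\nu$-self-concordant barrier} if it tends to infinity at the boundary of $\cE$ and, for all $z$ and $v$,
\[
|\nabla^3\Psi(z)[v,v,v]|\le2\|v\|_z^3,\qquad\ip{\nabla\Psi(z)}{v}^2\le\nu\|v\|_z^2.
\]
Its Hessian is then positive definite. Let $\|\cdot\|_z^*$ be the dual norm.

\begin{fact}[{\cite[Sections 4.1--4.2]{Nes04}, \cite[Chapter 2]{NN94}}]\label{fact:sc}
Let $z\in\cE$.
\begin{enumerate}
\item[(a)] If $r=\|v\|_z<1$, then $z+v\in\cE$ and $\|\nabla\Psi(z+v)-\nabla\Psi(z)-\nabla^2\Psi(z)v\|^*_{z+v}\le r^2/(1-r)^2$.
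\item[(b)] If $w\in\cE$ and $r=\|w-z\|_z$, then $\Psi(w)\ge\Psi(z)+\ip{\nabla\Psi(z)}{w-z}+r-\ln(1+r)$.
\item[(c)] If $w\in\cE$, then $\ip{\nabla\Psi(z)}{w-z}\le\nu$. If this inner product is nonnegative, then $\|w-z\|_z\le\nu+2\sqrt\nu\le3\nu$.
\item[(d)] If $w$ is in the closure of $\cE$ and $0<\gamma\le1$, then $\Psi((1-\gamma)w+\gamma z)\le\Psi(z)+\nu\ln(1/\gamma)$.
\end{enumerate}
\end{fact}

\section{Proofs from Section~\ref{sec:trim}}\label{app:moments}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
(i) We have $P(e)/P'(e)=\exp(\phi_e)\,\E_P\exp(-\phi)$. For $|x|\le1/4$, $\exp(x-3x^2)\le1+x-x^2$ and $\exp(-x)\le1-x+x^2$. Taking expectations under $P$,
\[
\E\exp(q\phi-3q^2\phi^2)\le\exp(q\E\phi-q^2\E\phi^2),\qquad
\bigl(\E\exp(-\phi)\bigr)^q\le\exp(-q\E\phi+q\E\phi^2).
\]
The product is at most $1$ because $q\ge1$.

(ii) Under the density proportional to $e^{-Q_S/2}$, the vector $Y=A_iu-b_i$ is Gaussian. Its mean $a$ has $\|a\|\le1$. Its covariance has eigenvalues $x_l\ge0$ with $\sum_lx_l=\mu_0$. In the eigenbasis,
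\[
\psi(s):=\ln\E e^{-s\|Y\|^2/2}=-\frac12\sum_l\Bigl(\ln(1+sx_l)+\frac{sa_l^2}{1+sx_l}\Bigr).
\]
For $|s|\le1+q$ we have $|s|x_l\le1/2$, and so
\[
\psi''(s)=\sum_l\Bigl(\frac{x_l^2}{2(1+sx_l)^2}+\frac{a_l^2x_l}{(1+sx_l)^3}\Bigr)\le2\mu_0^2+8\mu_0\le40\eta .
\]
The density at $S'$ is the density at $S$ multiplied by $\exp(-\|Y\|^2/2-\psi(1))$. Hence $\ln\E_P(P/P')^q=\psi(s)-s\psi(1)$, where $s=1+q$ or $s=-q$ according to the order of the two densities. Since $\psi(0)=0$, this is the error of extrapolating $\psi$ linearly from the points $0$ and $1$. It is at most $\frac12s(s-1)\cdot40\eta=20q(1+q)\eta\le40q^2\eta$.
\end{proof}

\section{Lower Bound for Private Learning of Halfspaces}

The following bound is standard, and we include its proof for completeness. Applied to the hinge loss, it also shows that the factor $p/\eps$ in Theorem~\ref{thm:main} is necessary when $L\ge2\sqrt p$.

\begin{thm}\label{thm:lb}
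Let $p\ge2$, $\rho\le p^{-1/2}$, $\alpha\le1/4$ and $\delta\le\eps\le1$. Any $(\eps,\delta)$-DP learner, proper or not, with expected error at most $\alpha$ on all distributions with margin $\rho$ needs $n\ge(p-1)/(24\alpha\eps)$ examples.
\end{thm}

\begin{proof}
Let $x_1,\dots,x_p$ be the standard basis, and draw $y\in\{\pm1\}^p$ uniformly. Put mass $a=4\alpha/(p-1)$ on each $(x_k,y_k)$ with $k\ge2$, and the remaining mass on $(x_1,y_1)$. The vector $y/\sqrt p$ has margin $p^{-1/2}$.

The outputs on neighboring data sets are within $e^\eps-1+\delta\le3\eps$ in total variation. Flipping $y_k$, for $k\ge2$, changes $na$ examples in expectation. It therefore moves the output law by at most $3\eps na$. So the learner misclassifies $x_k$ with probability at least $(1-3\eps na)/2$. Summing over $k\ge2$ gives $\alpha\ge2\alpha(1-3\eps na)$, that is, $n\ge1/(6\eps a)$.
\end{proof}

\end{document}
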